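\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Posterior Contraction for Manifold-Valued Regression\\ with Brownian Motion Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
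\maketitle

\begin{abstract}
We study regression with a predictor in $[0,1]$, a response in a compact Riemannian manifold, and heat kernel noise. For a Lipschitz regression function, Wang and Lerman obtained the $L_q$ contraction rate $n^{-1/4+\epsilon}$, $q<\infty$, under a discretized Brownian motion prior, and weak consistency under the continuous one. We prove a finite-sample bound that covers both priors and all $1\le q\le\infty$. It shows that their discretized prior, with a suitable sidelength, attains the minimax rate $n^{-1/3}$. With higher-order interpolation, Brownian priors attain the minimax rate for every H\"older smoothness in every $L_q$, including $L_\infty$, with no extra logarithmic factor. For the standard continuous Brownian motion we determine the posterior error to first order: it is $n^{-1/4}$ in $L_q$ and $n^{-1/4}\sqrt{\log n}$ in $L_\infty$, times explicit constants. No restriction is placed on the curvature or on the noise level.
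\end{abstract}

\section{Introduction}

Directions, rotations and shapes that are recorded over time lead to regression problems whose responses lie on a manifold. Frequentist methods for such problems include extrinsic local regression~\cite{Lin} and local Fr\'echet regression~\cite{PM,CM,Sch}. Recently, Chang and Hu~\cite{CH} obtained minimax $L_2$ and $L_\infty$ rates for the mean of a manifold-valued curve, when the data lie in a region where the squared distance is strongly convex.

Less is known about Bayesian methods. Most contraction rates on manifolds concern manifold-valued predictors~\cite{YD,Rosa}. For manifold-valued responses, posterior consistency of an intrinsic Gaussian process model is studied in~\cite{WLDS}. The best contraction rate we know of is due to Wang and Lerman~\cite{WL}, who used Brownian motion (BM) on the manifold as a prior. Their main theorem gives the rate $n^{-1/4+\epsilon}$ in $L_q$, $q<\infty$, for a discretized BM and a Lipschitz regression function. They asked whether the rate $n^{-1/4}$ holds, whether the posterior converges in $L_\infty$, and how the constants depend on the geometry.

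Our goal is to find the true rates of these posteriors.

\subsection{Setting for Manifold-Valued Regression}

We use the model of~\cite{WL}. Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, with dimension $D\ge1$, distance $d$ and volume measure $\mu$. Let $p_s(y,z)$ be the transition density of BM on $M$, whose generator is $\frac12\Delta$. The observations $(t_i,x_i)$, $1\le i\le n$, are i.i.d.\ with density
\[
p(t)\,p_{\sigma^2}(f_0(t),x),\qquad (t,x)\in[0,1]\times M .
\]
Here $n\ge3$, $\sigma>0$ is known, and $0<m_p\le p(t)\le M_p<\infty$. Errors are measured by
\[
d_q(f,f_0)=\Big(\int_0^1 d(f(t),f_0(t))^q\,p(t)\,dt\Big)^{1/q},\qquad d_\infty(f,f_0)=\max_t d(f(t),f_0(t)).
\]
To define smoothness, fix a smooth embedding of $M$ in a Euclidean space. For $\beta,L>0$ put $k=\lceil\beta\rceil-1$. The class $\HH(\beta,L)$ consists of the curves in $M$ whose derivatives of orders $1,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(\beta-k)$-H\"older with constant $L$. The case $\beta=1$ is the Lipschitz case.

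\subsection{Prior and Posterior Distributions}

Let $X$ be BM on $M$ started from the uniform distribution, and let $c>0$ be a speed. The \emph{continuous BM prior} $\Pi_{0,c}$ is the law of $f(t)=X_{ct}$.

For the \emph{discretized BM prior} $\Pi_{h,c}$, fix a sidelength $h>0$ with $1/h\in\mathbb N$ and a degree $m\ge1$. Let $\log_yz$ be a measurably chosen shortest vector with $\exp_y(\log_yz)=z$. Let $L_0,\dots,L_m$ be the Lagrange polynomials for the points $0,1/m,\dots,1$. The \emph{interpolant} of $u_0,\dots,u_m\in M$ on the mesh interval $[kh,(k+1)h]$ is
\begin{equation}\label{eq:interp}
f(kh+sh)=\exp_{u_0}\Big(\sum_{j=1}^mL_j(s)\log_{u_0}u_j\Big),\qquad 0\le s\le1 .
\end{equation}
The prior $\Pi_{h,c}$ is the law of the curve obtained with $u_j=X_{c(k+j/m)h}$. For $m=1$ this curve is piecewise geodesic. The priors analyzed in~\cite{WL} are those with $m=c=1$.

The posterior has density proportional to $\prod_ip_{\sigma^2}(f(t_i),x_i)$ with respect to the prior. We write $\Pb$ for the joint law of the data, generated by $f_0$, and of a draw $f$ from the posterior. Thus $\Pb(f\in E)$ is the expected posterior mass of $E$.

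\subsection{Main Theorems: Rates of Contraction and Exact Constants}

\subsubsection{Rates for Discretized and Continuous BM}

The rate is governed by the two lengths
\[
\lambda=(nc)^{-1/2},\qquad \ell=\max(h,\lambda).
\]

\begin{theorem}\label{thm:rate}
Let $0<\beta\le m+1$. There is a constant $A$, depending only on $M,\sigma,m,m_p,M_p$, and there are constants $B,\ell_0>0$, depending also on $\beta$ and $L$, with the following property. Suppose that $h\ge0$, $ch\le1$ and $A(\log n)/n\le\ell\le\ell_0$. Then, under the prior $\Pi_{h,c}$ and for every $f_0\in\HH(\beta,L)$, with $\Pb$-probability at least $1-5\ell$,
\begin{equation}\label{eq:main}
d_q(f,f_0)\le B\big(h^\beta+\lambda^{\beta\wedge1}\big)+A\sqrt{\frac{q\wedge\log n}{n\ell}}\qquad\text{for all }1\le q\le\infty .
\end{equation}
\end{theorem}

Substituting particular values of $h$ and $c$ gives the following rates.

\begin{corollary}\label{cor}
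Uniformly over $f_0\in\HH(\beta,L)$:
\begin{enumerate}
\item[(a)] In the setting of \cite[Theorem~1.1]{WL}, namely $\beta=m=c=1$ and $h\asymp n^{-1/2+2\epsilon}$ with $0<\epsilon<1/4$, the posterior contracts in every $d_q$, $q<\infty$, at the rate
\[
n^{-1/4-\epsilon}+n^{-1/2+2\epsilon}.
\]
This is polynomially faster than $n^{-1/4+\epsilon}$ for every such $\epsilon$. For $\epsilon=1/12$ it is of order $n^{-1/3}$.
\item[(b)] Let $\beta\le m+1$, and let $c=1/h$ (if $\beta\ge1/2$, one may also take $c=1$). For $h\asymp n^{-1/(2\beta+1)}$ the rate is $n^{-\beta/(2\beta+1)}$ in every $d_q$, $q<\infty$. For $h\asymp(n/\log n)^{-1/(2\beta+1)}$ the rate is $(n/\log n)^{-\beta/(2\beta+1)}$ in $d_\infty$.
\item[(c)] For $\beta\le1$, the continuous BM prior attains the rates in (b) when $c$ is chosen so that $\lambda$ has the order given there for $h$.
\end{enumerate}
\end{corollary}

The next proposition shows that none of these rates can be improved.

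\begin{proposition}\label{prop:lower}
There is $a>0$, independent of $n$ and $h$, such that the following hold.
\begin{enumerate}
\item[(a)] For any sequence of priors, $\liminf_n\sup_{f_0\in\HH(\beta,L)}\Pb\big(d_1(f,f_0)\ge an^{-\beta/(2\beta+1)}\big)>0$. The same is true for $d_\infty$ with $n/\log n$ in place of $n$.
\item[(b)] If $m=c=1$ and $n^{-1/2}\le h=o(n^{-1/3})$, then $\Pb\big(d_1(f,f_0)\ge a(nh)^{-1/2}\big)\to1$ for every Lipschitz $f_0$.
\item[(c)] If $m=1$ and $h>0$ is small, then some $f_0\in\HH(1,L)$ satisfies $d_1(f,f_0)\ge ah$ for every curve $f$ of the form~\eqref{eq:interp}.
\end{enumerate}
\end{proposition}

\subsubsection{Exact Constants for Continuous BM}

Let $\mathcal I(y)$ be the Fisher information of the noise. It is the symmetric operator on $T_yM$ given by
\[
\langle\mathcal I(y)v,v\rangle=\int_M\langle\nabla_y\log p_{\sigma^2}(y,x),v\rangle^2\,p_{\sigma^2}(y,x)\,d\mu(x),
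\]
and it is positive definite by Lemma~\ref{lem:noise}. Put
\[
J(t)=p(t)\,\mathcal I(f_0(t)),\qquad \Sigma(t)=\tfrac34J(t)^{-1/2},\qquad Z_t\sim N(0,\Sigma(t)).
\]
We write $\|\cdot\|$ for the operator norm.

\begin{theorem}\label{thm:exact}
Let $f_0\in\HH(\beta,L)$ with $\beta>1/2$, and let $p(t)$ be H\"older continuous with some positive exponent. Under the standard continuous BM prior $\Pi_{0,1}$, in $\Pb$-probability,
\begin{align*}
n^{1/4}\,d_q(f,f_0)&\longrightarrow\Big(\int_0^1\E|Z_t|^q\,p(t)\,dt\Big)^{1/q}\qquad(1\le q<\infty),\\
\frac{n^{1/4}}{\sqrt{\log n}}\,d_\infty(f,f_0)&\longrightarrow\max_t\|\Sigma(t)\|^{1/2}.
\end{align*}
\end{theorem}

For example, on a round sphere $\mathcal I$ is a constant multiple $\iota$ of the identity. With uniform predictors we get $\sqrt n\,d_2(f,f_0)^2\to 3D/(4\sqrt\iota)$.

\subsection{Contributions of This Work}

The first contribution is Theorem~\ref{thm:rate}. It improves the main theorem of~\cite{WL} for the same prior, reaches the minimax rates, and answers the question about $L_\infty$ in \cite[Section~6.2]{WL}. The minimax exponents themselves are classical~\cite{Tsy}. What is new is that these posteriors attain them on every compact manifold. For real-valued functions, the general testing method of~\cite{GN} loses a power of $n$ when $q>2$. Optimal $L_\infty$ rates were obtained there by other means, such as multiscale analysis~\cite{C14}, conjugacy~\cite{YG,YBP}, and spike-and-slab or partition priors~\cite{RR}.

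The second contribution is Theorem~\ref{thm:exact}, which concerns a prior for which~\cite{WL} proved weak consistency. It gives the rate $n^{-1/4}$ asked for in \cite[Section~6.3]{WL}, and shows that to first order the geometry enters only through $\mathcal I$. For real-valued BM, the order $n^{-1/4}$ is known from~\cite{VZ,C08}. In real-valued Gaussian regression the posterior is explicit, and its variance and that of its mean are analyzed in~\cite{SV,YBP}. Our approximating process is the analogue of theirs, and its kernel is the equivalent kernel of spline smoothing~\cite{Sil}.

The third contribution is the localization inequality behind both theorems (Proposition~\ref{prop:local}). It uses the Markov property of the prior in place of a linear structure. Its proof combines the testing and prior mass method of~\cite{GGV}, applied on short intervals, with the contour argument of Peierls~\cite{Pei}. Taking a fractional power of the posterior mass is in the spirit of~\cite{Wal}.

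\subsection{Organization of the Paper}

Section~\ref{sec:rate} proves Theorem~\ref{thm:rate} and Proposition~\ref{prop:lower}. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}. Section~\ref{sec:adapt} shows that the sidelength can be chosen from the data when $\beta$ is unknown, and Section~\ref{sec:concl} lists remaining questions.

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

We divide $[0,1]$ into blocks of length about $\ell$. Section~\ref{sec:geom} collects geometric estimates, and Section~\ref{sec:block} bounds the prior and the likelihood on one block. Section~\ref{sec:local} shows that the posterior error on any set of blocks can be controlled at a cost proportional to the size of that set. Section~\ref{sec:finish} deduces the theorem.

In this section $C$ denotes a large constant that depends only on $M,\sigma,m,m_p,M_p$ and may change between occurrences. We put
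\[
N=n\ell\ge1,\qquad b=B_0\big(h^\beta+\lambda^{\beta\wedge1}\big),\qquad R=1+Nb^2,
\]
where $B_0$ is given by Lemma~\ref{lem:interp}.

\subsection{Geometric Estimates}\label{sec:geom}

The heat kernel is smooth, symmetric and positive, and it satisfies~\cite{LY}
\begin{equation}\label{eq:heat}
C^{-1}s^{-D/2}e^{-Cd(y,z)^2/s}\le p_s(y,z)\le Cs^{-D/2}e^{-d(y,z)^2/(Cs)},\qquad 0<s\le4 .
\end{equation}
The first lemma supplies a linear statistic that identifies a point of $M$ at any noise level. Embeddings by eigenfunctions go back to~\cite{BBG}.

\begin{lemma}\label{lem:noise}
There are a smooth embedding $\Phi$ of $M$ in a Euclidean space and a bounded map $\Psi$ with $\int\Psi(x)p_{\sigma^2}(y,x)\,d\mu(x)=\Phi(y)$. Moreover, $\mathcal I(y)$ is positive definite, and
\begin{equation}\label{eq:chi}
C^{-1}d(y,z)\le|\Phi(y)-\Phi(z)|\le Cd(y,z),\qquad
\int\frac{p_{\sigma^2}(y,x)^2}{p_{\sigma^2}(z,x)}\,d\mu(x)\le1+Cd(y,z)^2 .
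\end{equation}
\end{lemma}

\begin{proof}
The eigenfunction expansion of a smooth map converges in $C^1$, and embeddings form an open set in $C^1$. Hence some finite sum $\Phi=\sum_ja_j\phi_j$, with vector coefficients $a_j$ and $\Delta\phi_j=-\omega_j\phi_j$, is an embedding. Take $\Psi=\sum_je^{\omega_j\sigma^2/2}a_j\phi_j$. An embedding of a compact manifold is bi-Lipschitz. If $\langle\mathcal I(y)v,v\rangle=0$, differentiation under the integral gives $d\Phi_y(v)=0$, so $v=0$. The last integral equals $1+\int(p_{\sigma^2}(y,x)-p_{\sigma^2}(z,x))^2/p_{\sigma^2}(z,x)\,d\mu(x)$, and $p_{\sigma^2}$ is Lipschitz and bounded below.
\end{proof}

Let $W^s_{y,z}$ be $p_s(y,z)$ times the law of the Brownian bridge of duration $s$ from $y$ to $z$. Let $\omega$ denote the diameter of the path.

\begin{lemma}\label{lem:bridge}
For $0<s\le4$ and $u\ge0$, we have $W^s_{y,z}(\omega\ge u)\le Cs^{-D/2}e^{-u^2/(Cs)}$.
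\end{lemma}

\begin{proof}
By It\^o's formula, $\Phi(X)$ has bounded drift and diffusion coefficients. The exponential martingale inequality therefore shows that, from any starting point, $X$ has diameter at least $u/2$ on $[0,s/2]$ with probability at most $Ce^{-u^2/(Cs)}$. If $\omega\ge u$, then one half of the path has diameter at least $u/2$. Under $W^s_{y,z}$, the first half has density $p_{s/2}(X_{s/2},z)\le Cs^{-D/2}$ with respect to BM from $y$. The second half is handled by time reversal.
\end{proof}

\begin{lemma}\label{lem:interp}
There are $B_0$ and $\ell_0\le1/4$, depending on $M,m,\beta,L$, such that the following hold for $\ell\le\ell_0$ and $f_0\in\HH(\beta,L)$.
\begin{enumerate}
\item[(a)] If $|t-t'|\le4\ell$, then $d(f_0(t),f_0(t'))\le b\,\ell/\lambda$.
\item[(b)] Let $h>0$. On a mesh interval, let $\bar f_0$ be the interpolant of the values $\bar u_j=f_0((k+j/m)h)$. Let $f$ be the interpolant of arbitrary points $u_j$, and put $\eta=\max_jd(u_j,\bar u_j)$. Then $d(\bar f_0(t),f_0(t))\le b$ on this interval, and $\psi=\Phi\circ f-\Phi\circ\bar f_0$ satisfies $|\psi|+h|\psi'|\le C\eta$.
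\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\ell^{\beta\wedge1}\le\lambda^{\beta\wedge1}\ell/\lambda$. For (b), let $r_M$ be the injectivity radius. Choose $\ell_0$ so that $f_0$ moves by at most $r_M/4$ on a mesh interval. There the curve $\log_{\bar u_0}f_0(t)$ has $\beta$-H\"older norm bounded in terms of $M,\beta,L$. Since $\beta\le m+1$, Lagrange interpolation reproduces its Taylor polynomial of degree $\lceil\beta\rceil-1$. The interpolation error is therefore $O(h^\beta)$, and this remains true after applying $\exp_{\bar u_0}$.

The vectors $\log_{u_0}u_j$ are bounded by the diameter of $M$. Hence $|\psi|+h|\psi'|\le C$ always, which settles the case $\eta\ge r_M/8$. If $\eta<r_M/8$, move each $u_j$ to $\bar u_j$ along a shortest geodesic. During this motion $d(u_0,u_j)\le r_M/2$ for all $j$. On this compact set of configurations, \eqref{eq:interp} is smooth in $(u_0,\dots,u_m,s)$, and the mean value theorem gives the bound.
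\end{proof}

\subsection{Estimates on a Single Block}\label{sec:block}

We partition $[0,1]$ into \emph{blocks} $I_k=[\tau_{k-1},\tau_k]$, $1\le k\le K$, and call the points $\tau_j$ \emph{nodes}. In the \emph{coarse case} $h\ge\lambda$, the blocks are the mesh intervals. In the \emph{fine case} $h<\lambda$, they have lengths in $[\ell,4\ell]$ and, if $h>0$, are unions of mesh intervals. In both cases $1/(4\ell)\le K\le1/\ell$. Put
\[
e_k=\max_{t\in I_k}d(f(t),f_0(t)),\qquad \delta_j=d(f(\tau_j),f_0(\tau_j)).
\]

Divide each block into $k_0$ equal \emph{cells}, with the constant $k_0$ chosen as follows. In Lemma~\ref{lem:interp}(b), some interpolation time $t^*$ has $|\psi(t^*)|\ge\eta/C$. Since $|\psi'|\le C\eta/h$, we can fix $k_0$ so that in the coarse case
\begin{equation}\label{eq:cell}
|\psi(t)-\psi(t^*)|\le\tfrac12|\psi(t^*)|\quad\text{on a cell containing }t^* .
\end{equation}
Call the predictors \emph{regular} if each cell contains between one half of and twice its expected number of them, hence between $N/C$ and $CN$. By Chernoff's inequality this fails with probability at most $2k_0Ke^{-N/C}$. That is at most $\ell$ when $N\ge A\log n$ and $A$ is large. \emph{Until Section~\ref{sec:finish} we condition on regular predictors.} We write $\E_f$ for expectation over the responses when the regression function is $f$, and $\E_0=\E_{f_0}$.

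With the outer sums running over the cells $I$ of $I_k$, define
\[
T_k=\frac1N\sum_{I}\Big|\sum_{t_i\in I}\big(\Psi(x_i)-\Phi(f_0(t_i))\big)\Big|^2,\qquad
G_k(f)=\frac1N\sum_{I}\Big|\sum_{t_i\in I}\big(\Phi(f(t_i))-\Phi(f_0(t_i))\big)\Big|^2 .
\]
Let $\Lambda_k(f)=\prod_{t_i\in I_k}p_{\sigma^2}(f(t_i),x_i)/p_{\sigma^2}(f_0(t_i),x_i)$. There are constants $\theta,C_1>0$ such that, for every $f$,
\begin{equation}\label{eq:three}
\E_0e^{2\theta T_k}\le C,\qquad \E_fe^{-2\theta T_k}\le Ce^{-\theta G_k(f)},\qquad \E_0\Lambda_k(f)^{-1}\le e^{C_1Ne_k^2}.
\end{equation}
Indeed, let $T_k^f$ be $T_k$ with $f$ in place of $f_0$. Under $\E_f$ its inner sums have at most $CN$ independent, bounded, centered terms. Hoeffding's inequality gives $\E_fe^{2\theta T^f_k}\le C$ for small $\theta$. This proves the first bound, and the second follows from $T_k\ge\frac12G_k(f)-T_k^f$. The third follows from~\eqref{eq:chi}.

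Put $\nu=N^{D/2}\mu$. Uniformly in $y\in M$, for fixed $a>0$ and for $0<u\le1$,
\begin{equation}\label{eq:vol}
\int e^{-aNd(y,z)^2}\nu(dz)\le C_a,\qquad C^{-1}u^D\le\nu\{z:\sqrt N\,d(y,z)\le u\}\le Cu^D .
\end{equation}
By the Markov property, the prior is proportional to
\begin{equation}\label{eq:factor}
\prod_{j=0}^K\nu(dy_j)\prod_{k=1}^KQ_k(y_{k-1},y_k;df|_{I_k}),
\end{equation}
where $Q_k(y,z;\cdot)$ is the following measure on paths from $y$ to $z$. In the fine case it is the image of $N^{-D/2}W^{c|I_k|}_{y,z}$ under time scaling and, if $h>0$, interpolation. In the coarse case it is the image under~\eqref{eq:interp} of
\[
\prod_{j=1}^m(ch)^{D/2}p_{ch/m}(u_{j-1},u_j)\prod_{j=1}^{m-1}\nu(du_j),\qquad u_0=y,\quad u_m=z .
\]
The normalizing constant of~\eqref{eq:factor} cancels from the posterior. This is why no logarithmic factor will appear.

\begin{lemma}\label{lem:block}
There is a constant $\kappa>0$ such that, for all $k$ and all endpoints $y,z$,
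\begin{align}
\int\exp\big(3\kappa Ne_k^2-\theta G_k(f)\big)\,Q_k(y,z;df)&\le e^{CR},\label{eq:U}\\
\int\exp\big(-C_1Ne_k^2\big)\,Q_k(y,z;df)&\ge\exp\big(-CR-CN(\delta_{k-1}^2+\delta_k^2)\big).\label{eq:L}
\end{align}
\end{lemma}

\begin{proof}
\emph{Coarse case.} Lemma~\ref{lem:interp}(b) gives $\eta\le e_k\le C\eta+b$. On the cell in~\eqref{eq:cell}, the average of $\Phi(f(t_i))-\Phi(f_0(t_i))$ has norm at least $\eta/C-Cb$. Hence $Ne_k^2\le C(G_k(f)+R)$. For small $\kappa$, the exponent in~\eqref{eq:U} is therefore at most $\theta R-\kappa N\eta^2$. The heat kernel factors in $Q_k$ are bounded by~\eqref{eq:heat}, so~\eqref{eq:vol} gives~\eqref{eq:U}.

For~\eqref{eq:L}, restrict each $u_j$, $0<j<m$, to the ball of radius $N^{-1/2}$ about $\bar u_j$. Then $N\eta^2\le1+N(\delta_{k-1}^2+\delta_k^2)$. Since $1/(ch)=N\lambda^2/h^2$ and $\lambda\le h$, Lemma~\ref{lem:interp}(a) gives
\[
\frac{d(u_{j-1},u_j)^2}{ch}\le N\frac{\lambda^2}{h^2}\Big(2\eta+\frac{bh}\lambda\Big)^2\le N(2\eta+b)^2 .
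\]
Now apply the lower bounds in~\eqref{eq:heat} and~\eqref{eq:vol}.

\emph{Fine case.} The bridge has duration $c|I_k|\in[1/N,4/N]$. On $I_k$ the curve $f$ stays within $C\omega$ of $y$, where $\omega$ is the diameter of the bridge, and $f_0$ moves by at most $b$. So $\Phi\circ f-\Phi\circ f_0$ oscillates by at most $C(\omega+b)$, and
\[
e_k\le\delta_{k-1}+C\omega+b,\qquad Ne_k^2\le C\big(G_k(f)+N\omega^2+R\big).
\]
For small $\kappa$, the exponent in~\eqref{eq:U} is thus at most $C\kappa(N\omega^2+R)$. By Lemma~\ref{lem:bridge}, the measure $N^{-D/2}W^{c|I_k|}_{y,z}$ gives mass at most $Ce^{-Nu^2/C}$ to $\{\omega\ge u\}$. This proves~\eqref{eq:U} for small $\kappa$.

By~\eqref{eq:heat}, the total mass of this measure is at least $C^{-1}e^{-CNd(y,z)^2}$. The same tail bound shows that, for a large constant $C'$, at least half of the mass lies on $\{N\omega^2\le C'(1+Nd(y,z)^2)\}$. Since $d(y,z)\le\delta_{k-1}+\delta_k+b$, we obtain~\eqref{eq:L}.
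\end{proof}

\subsection{Localization of the Posterior}\label{sec:local}

\begin{proposition}\label{prop:local}
Conditionally on regular predictors, for every nonempty $S\subset\{1,\dots,K\}$ and every $v\ge0$,
\begin{equation}\label{eq:local}
\Pb\Big(N\sum_{k\in S}e_k^2\ge v\Big)\le\exp\big(CR|S|-\kappa v/3\big).
\end{equation}
Also, for every $S'\subset\{0,\dots,K\}$ and $0<u\le1$,
\begin{equation}\label{eq:anti}
\Pb\big(\sqrt N\,\delta_j\le u\text{ for all }j\in S'\big)\le e^{CRK}u^{D|S'|/3}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: enlarging $S$.} Let $H\ge1$ be a constant to be chosen. Until it is chosen, $C$ does not depend on $H$. Call a node $\tau_j$ \emph{good} if $N\delta_j^2\le HR$.

Call a set $U\supset S$ of blocks \emph{admissible} if each maximal run of consecutive blocks in $U$ meets $S$. Let $\partial U$ be the set of nodes that separate a block in $U$ from a block outside $U$. Then $|\partial U|\le2|S|$. The other endpoints of blocks in $U$ are called \emph{inner} nodes. There are at most $2|U|$ of them. Define
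\[
E_U=\Big\{f:\ \text{all nodes of }\partial U\text{ are good},\quad N\sum_{k\in U}e_k^2\ge v+HR\,|U\setminus S|\Big\}.
\]

The event in~\eqref{eq:local} is contained in the union of the $E_U$ over admissible $U$. To see this, cut $[0,1]$ at the good nodes of $f$, and let $U$ consist of the blocks in those pieces that contain a block of $S$. Then $U$ is admissible and the nodes of $\partial U$ are good. A block $k\in U\setminus S$ lies in a piece with at least two blocks. One of its endpoints is therefore not good, so $Ne_k^2>HR$.

\emph{Step 2: removing the data outside $U$.} Fix an admissible $U$ and condition on the responses in the other blocks. Let $\pi$ be the prior multiplied by $\prod_{k\notin U}\Lambda_k$ and by the indicator that all nodes of $\partial U$ are good. Integrate out the path outside $U$. By~\eqref{eq:factor}, after multiplying $\pi$ by a constant, the result is
\[
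\pi_\partial(dy_{\partial U})\prod_{j\text{ inner}}\nu(dy_j)\prod_{k\in U}Q_k(y_{k-1},y_k;df|_{I_k}).
\]
Here $\pi_\partial$ is a probability measure on good boundary values, and it is absent if $\partial U=\emptyset$. It does not depend on the responses in $U$. Put
\[
\Lambda_U=\prod_{k\in U}\Lambda_k,\qquad T_U=\sum_{k\in U}T_k,\qquad \NN=\int_{E_U}\Lambda_U\,d\pi,\qquad\DD=\int\Lambda_U\,d\pi .
\]
The posterior mass of $E_U$ is at most $\NN/\DD$, and $\NN/\DD\le1$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_0\frac\NN\DD\le\E_0\Big(\frac\NN\DD\Big)^{1/3}\le\Big(\E_0\big[\NN e^{-2\theta T_U}\big]\;\E_0\big[e^{2\theta T_U}\big]\;\E_0\big[\DD^{-1}\big]\Big)^{1/3}.
\end{equation}

\emph{Step 3: the three factors.} By~\eqref{eq:three} and independence, the middle factor is at most $C^{|U|}$. The first factor equals $\int_{E_U}\E_fe^{-2\theta T_U}d\pi$, which is at most $C^{|U|}\int_{E_U}\exp(-\theta\sum_{k\in U}G_k)\,d\pi$. Since $\sum_{j\text{ inner}}\delta_j^2\le2\sum_{k\in U}e_k^2$, on $E_U$ we have
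\[
1\le\exp\Big(3\kappa N\sum_{k\in U}e_k^2-\kappa N\sum_{j\text{ inner}}\delta_j^2-\kappa v-\kappa HR|U\setminus S|\Big).
\]
Insert this bound. Integrate over the paths by~\eqref{eq:U}, and then over the inner nodes by~\eqref{eq:vol}. This gives
\begin{equation}\label{eq:num}
\E_0\big[\NN e^{-2\theta T_U}\big]\le\exp\big(CR|U|-\kappa v-\kappa HR|U\setminus S|\big).
\end{equation}

For the last factor let $\varrho(f)=\exp(-C_1N\sum_{k\in U}e_k^2)$. The Cauchy--Schwarz inequality gives $(\int\varrho\,d\pi)^2\le\DD\int\varrho^2\Lambda_U^{-1}d\pi$, and~\eqref{eq:three} gives $\E_0\Lambda_U^{-1}\le1/\varrho$. Hence
\[
\E_0\DD^{-1}\le\Big(\int\varrho\,d\pi\Big)^{-1}\le\exp\big(CR|U|+CHR|S|\big).
\]
For the second inequality we used~\eqref{eq:L}, restricted the inner nodes to $N\delta_j^2\le1$, and used that the at most $2|S|$ nodes of $\partial U$ are good.

These bounds do not depend on $\pi_\partial$. Averaging over the responses outside $U$, we get
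\[
\Pb(E_U)\le\exp\big(CR|U|+CHR|S|-\kappa v/3-\kappa HR|U\setminus S|/3\big).
\]

\emph{Step 4: summing over $U$.} Assign each maximal run of $U\setminus S$ to one side of an adjacent block of $S$. An admissible $U$ with $|U\setminus S|=j$ is then determined by $2|S|$ nonnegative integers with sum $j$. So there are at most $2^{j+2|S|}$ such sets. Choose $H$ with $\kappa H/3\ge C+2$. Since $R\ge1$, the sum over $j$ is dominated by a convergent geometric series, and~\eqref{eq:local} follows.

For~\eqref{eq:anti}, repeat Steps 2 and 3 with $U=S=\{1,\dots,K\}$ and $v=0$, restricting the integral $\NN$ to the event in~\eqref{eq:anti}. All nodes are now inner. By~\eqref{eq:vol}, the integral over each node of $S'$ contributes $Cu^D$ to~\eqref{eq:num}.
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:rate}}\label{sec:finish}

Order the block errors as $e_{(1)}\ge\dots\ge e_{(K)}$. Apply~\eqref{eq:local} to each of the at most $(eK/j)^j$ sets of size $j$, with $v=3\kappa^{-1}j\,(CR+2\log(eK/j))$. For regular predictors this gives
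\[
\Pb\Big(Ne_{(j)}^2\ge3\kappa^{-1}\big(CR+2\log(eK/j)\big)\Big)\le\Big(\frac j{eK}\Big)^j\le\frac{je^{-j}}K .
\]
The sum over $j$ is at most $1/K\le4\ell$, and irregular predictors have probability at most $\ell$. So with probability at least $1-5\ell$,
\[
e_{(j)}\le Cb+CN^{-1/2}\sqrt{\log(eK/j)}\qquad\text{for all }j .
\]
Taking $j=1$ and using $K\le n$ gives $d_q\le d_\infty\le Cb+C\sqrt{(\log n)/N}$. For $q<\infty$ we also have $d_q^q\le4M_pK^{-1}\sum_je_{(j)}^q$ and
\[
\frac1K\sum_{j=1}^K\big(\log(eK/j)\big)^{q/2}\le\int_0^1\big(\log(e/x)\big)^{q/2}dx\le e\,\Gamma(q/2+1)\le(Cq)^{q/2}.
\]
Minkowski's inequality gives $d_q\le Cb+C\sqrt{q/N}$. This proves~\eqref{eq:main}.\qed

\subsection{Sharpness: Proof of Proposition~\ref{prop:lower}}

Let $\gamma$ be a unit-speed geodesic that is minimizing on a neighborhood of $0$.

(a) Consider curves $\gamma\circ g$, where $g$ is a sum of disjoint smooth bumps of width $w$ and height $a'w^\beta$. They lie in $\HH(\beta,L)$ if $a'$ is small. Two such curves are at pointwise distance $|g-\tilde g|$. By~\eqref{eq:chi}, the Kullback--Leibler divergence between their sample laws is at most $Cn\int(g-\tilde g)^2$.

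For $d_1$, take $w\asymp n^{-1/(2\beta+1)}$. The Varshamov--Gilbert lemma gives at least $e^{1/(Cw)}$ curves with separation at least $a'w^\beta/C$ and divergences at most $Ca'^2/w$. For $d_\infty$, take $w\asymp(n/\log n)^{-1/(2\beta+1)}$ and the $\lfloor1/w\rfloor$ single bumps, whose divergences are at most $Ca'^2\log n$. For small $a'$, Fano's lemma \cite[Chapter~2]{Tsy} gives the two lower bounds for all randomized estimators. A posterior draw is such an estimator.

(b) Here $\ell=h$, $Nb^2\to0$ and $K\to\infty$. By~\eqref{eq:anti}, the probability that $\sqrt N\delta_j\le u$ for at least half of the indices $j=1,\dots,K$ is at most $2^Ke^{CK}u^{DK/6}+\ell$. This tends to zero for a small fixed $u$. Otherwise at least half of the blocks have $\eta>uN^{-1/2}$. By~\eqref{eq:cell}, each of them contains a cell on which $d(f(t),f_0(t))\ge\eta/C-b$. Integrating over these cells proves the claim.

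(c) Take $f_0(t)=\gamma(L'\operatorname{dist}(t,h\Z))$ with a small fixed $L'>0$. On a mesh interval, $f$ is a minimizing geodesic. If its speed is at least $2L'$, the errors at $t$ and $t+h/2$ add up to at least $L'h/2$. Otherwise $\Phi\circ f$ is within $O(h^2)$ of an affine function, whereas $\Phi\circ f_0$ is within $O(h^2)$ of a tent function with height of order $h$. In both cases the error integrates to at least a constant times $h^2$ over the interval.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

By Theorem~\ref{thm:rate}, the posterior lies in a thin tube around $f_0$. On short windows we can therefore work in normal coordinates. Section~\ref{sec:window} defines an approximating process, Section~\ref{sec:compare} compares it with the posterior, and Section~\ref{sec:finish2} combines the windows.

We may assume $\beta\le1$. Now $\ell=n^{-1/2}$, and we put $\eps=n^{-1/4}=N^{-1/2}$. Throughout, $n$ is large, so $R\le2$. Constants may depend on $p$, $\beta$ and $L$. All estimates are uniform over the windows.

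\subsection{Windows and the Approximating Process}\label{sec:window}

Let $w=1/\lfloor\sqrt n/\log n\rfloor$ and $T=w/\ell\sim\log n$. A \emph{window} is an interval $[a,a+w]\subset[0,1]$ with $a\in(w/2)\Z$. It is \emph{principal} if $a\in w\Z$. In a given window, identify $T_{f_0(a)}M$ isometrically with $\R^D$ and put
\[
\chi(u)=\exp_{f_0(a)}(\eps u),\qquad\zeta_s=\eps^{-1}\log_{f_0(a)}f(a+\ell s),\qquad s_i=(t_i-a)/\ell .
\]
Write $J=J(a)$ and $\Sigma=\Sigma(a)$. Since $\beta>1/2$, the ratio $w^\beta/\eps$ tends to zero polynomially fast. In particular,
\begin{equation}\label{eq:zeta}
\eps^{-1}d\big(f(a+\ell s),f_0(a+\ell s)\big)=|\zeta_s|+o(1),\qquad0\le s\le T .
\end{equation}
The \emph{core} of the window is $\CC=[\sqrt T,T-\sqrt T]$. We also put $\delta=n^{-1/3}$ and $T'=T-\delta$.

By Bernstein's inequality and the H\"older continuity of $p$, there is $\gamma\in(0,1/5]$ such that the following holds with probability tending to one. The predictors are regular, and in every window
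\begin{equation}\label{eq:design}
\sup_{0\le s\le T}\big|\eps^2\#\{i:0\le s_i\le s\}-p(a)s\big|\le n^{-\gamma},\qquad\#\{i:T'<s_i\le T\}\le Cn^{1/6}.
\end{equation}
\emph{We condition on an arbitrary sequence of such predictors.} Sums over $i$ are restricted to $0\le s_i\le T'$.

Let $g_i$ and $-H_i$ be the gradient and the Hessian at $0$ of $u\mapsto\log p_{\sigma^2}(\exp_{f_0(a)}u,x_i)$. The pairs $(g_i,H_i)$ are independent and bounded. Moreover, $\E g_i=O(w^\beta)$, and both $\operatorname{Cov}g_i$ and $\E H_i$ equal $\mathcal I(f_0(a))+O(w^\beta)$.

The Dirichlet Green function of $-\partial_s^2+J$ on $[0,T]$ is
\[
\sG(s,s')=\sG(s',s)=J^{-1/2}\,\frac{\sinh(J^{1/2}s)\,\sinh(J^{1/2}(T-s'))}{\sinh(J^{1/2}T)},\qquad s\le s' .
\]
It is continuous, it satisfies $\|\sG\|+\|\partial_s\sG\|\le Ce^{-|s-s'|/C}$ off the diagonal, and
\begin{equation}\label{eq:green}
\sG(s,s')=\tfrac12J^{-1/2}e^{-J^{1/2}|s-s'|}+O(e^{-\sqrt T/C}),\qquad s\in\CC .
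\end{equation}
Let $Y^0$ be a centered Gaussian process with covariance $\sG$, independent of the data. Define
\[
Y^1_s=\eps\sum_i\sG(s,s_i)g_i,\qquad Y=Y^0+Y^1 .
\]

\begin{lemma}\label{lem:Y}
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-3}$, $\sup_{[0,T]}(|Y^0|+|Y^1|)\le\log^{2/3}n$.
\item[(b)] Uniformly in $s\in\CC$ and $|\vartheta|\le\log n$, we have $\log\E e^{\vartheta\cdot Y_s}=\frac12\vartheta^\top\Sigma\vartheta+o(1+|\vartheta|^2)$.
\item[(c)] For fixed $x>0$, each of the events $\{|Y_{T/2}|>x\sqrt{\log n}\}$ and $\{\sup_\CC|Y|>x\sqrt{\log n}\}$ has probability $n^{-x^2/(2\|\Sigma\|)+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F$ and its total variation are $O(1)$, then~\eqref{eq:design} and integration by parts give
\[
\eps^2\sum_iF(s_i)=p(a)\int_0^TF(s)\,ds+O(n^{-\gamma}).
\]
It follows that $\E Y^1_s=O(w^\beta/\eps)$. By the bounds on $\sG$ and Hoeffding's inequality, $Y^0$ and $Y^1-\E Y^1$ have sub-Gaussian values with variance proxy $C$, and sub-Gaussian increments with variance proxy $C|s-s'|$. By Dudley's chaining bound, their oscillation on an interval of length $\eta\le1$ exceeds $x$ with probability at most $Ce^{-x^2/(C\eta)}$. Taking $\eta=1$ and a union bound gives (a).

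For $s\in\CC$, \eqref{eq:green} gives
\[
\operatorname{Cov}Y_s=\tfrac12J^{-1/2}+\tfrac14\int_\R e^{-2J^{1/2}|x|}\,dx+o(1)=\tfrac34J^{-1/2}+o(1).
\]
The third-order remainders in the cumulant generating functions of the summands of $Y^1_s$ add up to $O(\eps|\vartheta|^3)$. This proves (b).

For (c), take any sequence of windows and points $s\in\CC$ along which $\Sigma$ converges. By (b) and the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, $Y_s/\sqrt{\log n}$ satisfies a large deviation principle with speed $\log n$ and rate function $\frac12y^\top(\lim\Sigma)^{-1}y$. By compactness, the stated estimate holds for $|Y_s|$ uniformly in the window and in $s\in\CC$. For the supremum, use a grid of spacing $\eta=\log^{-2}n$. It has $O(\log^3n)$ points, and the oscillation between neighboring points exceeds $1$ with probability at most $Ce^{-(\log^2n)/C}$.
\end{proof}

\subsection{Comparison with the Posterior}\label{sec:compare}

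Let $\QQ$ be the conditional law of $Y$ given the data. For $|u|,|v|\le\log^{2/3}n$, let $\Pi^{u,v}$ be the posterior law of $\zeta$ conditioned on
\[
\zeta_0=u,\qquad\zeta_T=v,\qquad\sup_{[0,T]}|\zeta|\le\log n .
\]
By the Markov property, $\Pi^{u,v}$ depends only on the data in the window. We regard both laws as measures on $C(\CC,\R^D)$, and write $E^\eta$ for the $\eta$-neighborhood of a set $E$ in the uniform norm.

\begin{lemma}\label{lem:compare}
There are numbers $\eta_n\to0$ and events $\FF_n$, determined by the data and with $\Pb(\FF_n)\to1$, on which the following holds. For all windows, all $u,v$ as above and all Borel sets $E$,
\[
\Pi^{u,v}(E)\le(1+\eta_n)\QQ(E^{\eta_n})+n^{-2},\qquad\QQ(E)\le(1+\eta_n)\Pi^{u,v}(E^{\eta_n})+n^{-2}.
\]
\end{lemma}

\begin{proof}
For $s\le T'$ put $V(s)=\eps\sum_{s_i\le s}g_i$ and $\RR(s)=\eps^2\sum_{s_i\le s}H_i-sJ$. Let $\FF_n$ be the event that, in every window,
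\[
\sup|V|\le\log^2n,\qquad\sup\|\RR\|\le n^{-\gamma/2},\qquad\sup|Y^1|\le\log^{2/3}n .
\]
Its probability tends to one by Hoeffding's maximal inequality, \eqref{eq:design} and Lemma~\ref{lem:Y}(a). Fix data in $\FF_n$.

\emph{Step 1: a common probability space.} Let $\xi$ be a Euclidean BM on $[0,T']$ started at $u$, and write $\sE$ for its expectation. In normal coordinates the metric is $\mathrm{Id}+O(|x|^2)$ and the Christoffel symbols are $O(|x|)$. Also $\ell=\eps^2$. Hence, until it leaves the ball of radius $2\log n$, the rescaled BM on $M$ can be realized as the solution of
\[
d\zeta=d\xi+\alpha(\zeta)\,d\xi+\alpha_0(\zeta)\,ds,\qquad\zeta_0=u .
\]
We cut off the smooth coefficients outside this ball, so that $\|\alpha\|+|\alpha_0|\le C\eps^2\log^2n$ everywhere.

The law $\Pi^{u,v}$ is that of $\zeta$ under the weight $\sA/\sE\sA$, where
\[
\sA=\mathbf 1\Big\{\sup_{[0,T']}|\zeta|\le\log n\Big\}\,e^{\mathcal L(\zeta)}\,\eps^Dp_{\ell\delta}\big(\chi(\zeta_{T'}),\chi(v)\big)\,\mathsf a(\zeta_{T'}),
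\qquad\mathcal L(\zeta)=\sum_i\log\frac{p_{\sigma^2}(\chi(\zeta_{s_i}),x_i)}{p_{\sigma^2}(\chi(0),x_i)} .
\]
The factor $\mathsf a$ is an expectation over the bridge on $[T',T]$. Its integrand is the likelihood ratio of the remaining observations, times the indicator that $|\zeta|\le\log n$ on $[T',T]$. By~\eqref{eq:design}, this likelihood ratio is $\exp(O(n^{1/6}\eps\log n))=1+o(1)$. So $\mathsf a\le1+o(1)$. If $|\zeta_{T'}|\le2\log^{3/4}n$, then by Lemma~\ref{lem:bridge} and~\eqref{eq:heat} the indicator vanishes with probability at most $C\exp\{(C\log^{3/2}n-C^{-1}\log^2n)/\delta\}$. In that case $\mathsf a=1+o(1)$.

Let $\varphi_\delta$ be the $N(0,\delta\,\mathrm{Id})$ density, and define
\[
\sB=\exp\Big(\int_0^{T'}\xi\cdot dV-\frac12\int_0^{T'}\xi^\top J\xi\,ds\Big)\,\varphi_\delta(\xi_{T'}-v)\,\mathsf b(\xi_{T'}).
\]
Here $\mathsf b\le1$ is the expectation of $\exp(-\frac12\int_{T'}^T\xi^\top J\xi\,ds)$ over the Euclidean bridge from $\xi_{T'}$ to $v$. By Jensen's inequality, $\mathsf b=1-o(1)$ if $|\xi_{T'}|\le2\log n$.

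The weight $\sB/\sE\sB$ describes a Brownian bridge on $[0,T]$ tilted by a quadratic and a linear functional. The tilted process is Gaussian, with covariance $\sG$ and mean $Y^1+y$. Here $y$ solves $y''=Jy$, $y(0)=u$, $y(T)=v$. We have $|y(s)|\le|u|e^{-s/C}+|v|e^{-(T-s)/C}$, so $y=o(1)$ on $\CC$. By Lemma~\ref{lem:Y}(a) and the definition of $\FF_n$,
\begin{equation}\label{eq:tube}
\sE\big[\sB;\ \sup|\xi|>\log^{3/4}n\big]\le n^{-3}\,\sE\sB .
\end{equation}

\emph{Step 2: the weights are close.} Let $\OO$ be the event that
\[
\sup_{[0,T']}|\zeta-\xi|\le n^{-2/5}\qquad\text{and}\qquad\Big|\int_0^{T'}\mathbf 1\{|\xi_s|\le2\log n\}\,\xi_s^\top\RR(s)\,d\xi_s\Big|\le n^{-\gamma/4}.
\]
The drift of $\zeta-\xi$ is $O(n^{-1/2}\log^3n)$. The two martingales involved have quadratic variations $O(n^{-1}\log^5n)$ and $O(n^{-\gamma}\log^3n)$. By the exponential martingale inequality, $\OO^c$ has probability at most $\exp(-n^{\gamma/4})$.

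Suppose that $\OO$ occurs and that $\sup|\zeta|\le\log n$. The window contains $O(\eps^{-2}\log n)$ observations, so $\mathcal L(\zeta)-\mathcal L(\xi)=O(\eps^{-1}n^{-2/5}\log n)=o(1)$. Taylor's formula gives
\[
\mathcal L(\xi)=\int_0^{T'}\xi\cdot dV-\frac12\int_0^{T'}\xi^\top J\xi\,ds-\frac12\int_0^{T'}\xi^\top(d\RR)\,\xi+O(\eps\log^4n),
\]
and It\^o's formula gives
\[
\int_0^{T'}\xi^\top(d\RR)\,\xi=\xi_{T'}^\top\RR(T')\xi_{T'}-2\int_0^{T'}\xi^\top\RR\,d\xi-\int_0^{T'}\operatorname{tr}\RR\,ds=o(1).
\]
Next, $p_s(z,z')=(1+o(1))(2\pi s)^{-D/2}e^{-d(z,z')^2/(2s)}$ uniformly as $s$ and $d(z,z')$ tend to zero \cite[Theorem~5.1.1]{Hsu}. Also $d(\chi(\zeta_{T'}),\chi(v))=\eps|\zeta_{T'}-v|\,(1+O(\eps^2\log^2n))$. Therefore
\[
\log\frac{\eps^Dp_{\ell\delta}(\chi(\zeta_{T'}),\chi(v))}{\varphi_\delta(\xi_{T'}-v)}=o(1)+O\Big(\frac{n^{-2/5}\log n+\eps^2\log^4n}\delta\Big)=o(1).
\]
We have shown that
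\begin{equation}\label{eq:AB}
\sA\le(1+o(1))\sB\ \text{ on }\OO,\qquad\sB\le(1+o(1))\sA\ \text{ on }\OO\cap\{\sup|\xi|\le\log^{3/4}n\}.
\end{equation}

\emph{Step 3: the exceptional event.} Taylor's formula and~\eqref{eq:heat} give
\[
\sA\le\exp\Big(\log^Cn+\int_0^{T'}\zeta\cdot dV\Big),\qquad\int_0^{T'}\zeta\cdot dV=u\cdot V(T')+\int_0^{T'}\big(V(T')-V(s)\big)\cdot d\zeta_s .
\]
The same holds for $\sB$ with $\xi$ in place of $\zeta$. Both processes have bounded coefficients, and $|V|\le\log^2n$. Hence $\sE\sA^2+\sE\sB^2\le\exp(\log^Cn)$. Jensen's inequality, applied under the Euclidean bridge from $u$ to $v$ on $[0,T]$, gives $\sE\sB\ge\exp(-\log^Cn)$. By the Cauchy--Schwarz inequality,
\[
\sE[\sA+\sB;\ \OO^c]\le n^{-3}\,\sE\sB .
\]
Together with~\eqref{eq:tube} and~\eqref{eq:AB}, this gives $\sE\sA=(1+o(1))\sE\sB$. Both claims now follow from the same three estimates, because on $\OO$ the processes $\zeta$ and $\xi-y$ differ by $o(1)$ on $\CC$.
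\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:exact}}\label{sec:finish2}

Inequality~\eqref{eq:local} with $|S|=1$ reads
\begin{equation}\label{eq:point}
\Pb(e_k\ge\eps x)\le Ce^{-x^2/C}.
\end{equation}
By a union bound and~\eqref{eq:zeta}, with probability tending to one we have $\sup|\zeta|\le\log^{2/3}n$ in every window. Let $\Omega$ be the larger event that $|\zeta_0|,|\zeta_T|\le\log^{2/3}n$ and $\sup|\zeta|\le\log n$ in every principal window.

We index objects by the left endpoint $a$ of their window and use two independence properties. First, given the data, $\Omega$ and the values of $f$ on $w\Z$, the paths $\zeta^a$ in the principal windows are independent with laws $\Pi^{u,v}$. Second, the random measures $\QQ^a$ of the principal windows are independent, since they depend on disjoint sets of responses.

\emph{The case $q<\infty$.} Fix $r>0$ and let $F(\zeta)=T^{-1}\int_\CC(|\zeta_s|\wedge r)^q\,ds$. This functional is bounded and Lipschitz. By Lemma~\ref{lem:compare}, $\int F\,d\Pi^{u,v}=\int F\,d\QQ+o(1)$ on $\FF_n$. Apply Chebyshev's inequality once for each independence property. With sums over principal windows,
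\[
\sum_awp(a)F(\zeta^a)=\sum_awp(a)\int F\,d\QQ^a+o_\Pb(1)=\sum_awp(a)\,\E F(Y^a)+o_\Pb(1).
\]
By Lemma~\ref{lem:Y}(b), the last sum tends to $\int_0^1\E(|Z_t|\wedge r)^qp(t)\,dt$. By~\eqref{eq:zeta}, the first sum is within $o(1)$ of $\int_0^1(\eps^{-1}d(f(t),f_0(t))\wedge r)^qp(t)\,dt$. By~\eqref{eq:point}, removing the truncation changes this integral by at most $C_qr^{-q}$ in expectation. Letting $r\to\infty$ proves the first limit.

\emph{The case $q=\infty$, upper bound.} Let $v_*=\max_t\|\Sigma(t)\|$ and $x>x'>\sqrt{v_*}$. There are at most $2\sqrt n$ windows. By Lemmas~\ref{lem:compare} and~\ref{lem:Y}(c), the probability that $\sup_\CC|\zeta|>x\sqrt{\log n}$ in some window is at most
\[
o(1)+2\sqrt n\,\big(n^{-x'^2/(2v_*)+o(1)}+n^{-2}\big)=o(1).
\]
The cores cover $[w,1-w]$. The rest of $[0,1]$ meets $O(\log n)$ blocks, and by~\eqref{eq:point} the error there is $O_\Pb(\eps\sqrt{\log\log n})$.

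\emph{The case $q=\infty$, lower bound.} Let $0<x<x'<\sqrt{v_*}$ and $\pi_a=\QQ^a(|Y_{T/2}|>x'\sqrt{\log n})$. Consider the event that $\FF_n\cap\Omega$ occurs and $|\zeta^a_{T/2}|\le x\sqrt{\log n}$ in all principal windows. By Lemma~\ref{lem:compare} and the two independence properties, its probability is at most
\[
\E\prod_a\big(1-\tfrac12\pi_a+n^{-2}\big)\le\exp\Big(n^{-1}-\tfrac12\sum_a\E\pi_a\Big).
\]
Choose $v'\in(x'^2,v_*)$. By continuity, $\|\Sigma(a)\|\ge v'$ in a fixed positive fraction of the $1/w=n^{1/2+o(1)}$ principal windows. Lemma~\ref{lem:Y}(c) then gives $\sum_a\E\pi_a\ge n^{1/2-x'^2/(2v')+o(1)}\to\infty$. In view of~\eqref{eq:zeta}, the second limit follows.\qed

\section{Extension to Unknown Smoothness}\label{sec:adapt}

The constant $A$ in Theorem~\ref{thm:rate} does not depend on $\beta$ or $L$. This allows us to select the sidelength by Lepski's method~\cite{Lep}.

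Fix $m$ and $q\in[1,\infty]$, and put $r(h)=A\sqrt{(q\wedge\log n)/(nh)}$. Consider the dyadic numbers $h=2^{-j}$ in $[(\log^2n)/n,1]$, and let $\widehat\Pi_h$ be the posterior for the prior $\Pi_{h,1/h}$. We \emph{accept} $h$ if
\[
\big(\widehat\Pi_h\otimes\widehat\Pi_{h'}\big)\{(f,f'):d_q(f,f')>4r(h')\}\le1/\log n\qquad\text{for all such dyadic }h'\le h .
\]
Let $\hat h$ be the largest accepted value, or $1$ if there is none.

\begin{corollary}
For all $0<\beta\le m+1$ and $L>0$, the empirical Bayes posterior $\widehat\Pi_{\hat h}$ contracts in $d_q$ at the minimax rate $((q\wedge\log n)/n)^{\beta/(2\beta+1)}$, uniformly over $\HH(\beta,L)$.
\end{corollary}

\begin{proof}
For $c=1/h$ we have $\ell=h$ and $\lambda^{\beta\wedge1}\le h^\beta+h(nh)^{-1/2}$. Let $h_*$ be the largest dyadic number with $4Bh_*^\beta\le r(h_*)$. Then $r(h_*)$ has the order of the stated rate. For large $n$, Theorem~\ref{thm:rate} shows that $\widehat\Pi_h\{d_q(f,f_0)>2r(h)\}$ has expectation at most $5h$ for every $h\le h_*$ in the grid. By Markov's inequality, with probability at least $1-20h_*\log n\to1$, all these masses are at most $1/(2\log n)$. On this event $h_*$ is accepted, so $\hat h\ge h_*$. The acceptance condition for $\hat h$, used with $h'=h_*$, then gives $\widehat\Pi_{\hat h}\{d_q(f,f_0)>6r(h_*)\}\le2/\log n$.
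\end{proof}

\section{Conclusion}\label{sec:concl}

Suitably discretized or rescaled, Brownian motion priors attain the minimax rates in all $L_q$ distances on every compact manifold. The standard continuous prior contracts at exactly $n^{-1/4}$ for finite $q$, however smooth $f_0$ is beyond $\beta=1/2$. Two questions remain.

\subsection{Fully Bayesian Adaptation}

The rule in Section~\ref{sec:adapt} uses the constant $A$, which we have not evaluated. It would be useful to know whether a prior with random knots adapts in $d_\infty$ without such a threshold.

\subsection{Several Predictors}

Proposition~\ref{prop:local} relies on the fact that an interval of any length has only two boundary points. For a multidimensional predictor the boundary of a set of blocks can be as large as the set itself, and a new argument is needed.

\end{document}
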